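# THE CRITICAL GROWTH FACTOR OF THE PENALTY PARAMETER IN SHIFTED EXACT PENALTY METHODS

Claude

*Autonomous unpublished manuscript*

## RESUME

On étudie la méthode de multiplicateurs associée à la pénalité $f+p^Tg+r\|g\|$ : après chaque minimisation globale, $p$ est remplacé par le multiplicateur du sous-problème et $r$ est multiplié par $\gamma$. Pour les problèmes non convexes à $m$ contraintes d'égalité qui admettent une pénalité exacte, le seuil sur $\gamma$ au-delà duquel l'arrêt est garanti dépend de la norme. Il vaut 1 si et seulement si $m\le 2$ ou si la norme est euclidienne. Pour les normes $L^1$ et $L^\infty$, avec $m\ge2$, c'est la racine positive de $\gamma^{-1}+\dots+\gamma^{-(m-1)}=1$, soit le nombre d'or pour trois contraintes. Pour aucune norme il ne dépasse la valeur que donne cette formule pour $m+1$ contraintes.

## ABSTRACT

We study the multiplier method based on the penalty function $f+p^Tg+r\|g\|$: after each global minimization, $p$ is replaced by the multiplier of the subproblem and $r$ is multiplied by $\gamma$. For nonconvex problems with $m$ equality constraints that admit an exact penalty, the threshold on $\gamma$ beyond which termination is guaranteed depends on the norm. It equals 1 if and only if $m\le2$ or the norm is Euclidean. For the $L^1$ and $L^\infty$ norms, with $m\ge2$, it is the positive root of $\gamma^{-1}+\dots+\gamma^{-(m-1)}=1$, which is the golden ratio for three constraints. For no norm does it exceed the value given by this formula for $m+1$ constraints.

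## I - INTRODUCTION

Let $X$ be a subset of $\mathbb R^n$, and let $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ be given. No convexity is assumed. The problem to be solved is

$$(1.1)\qquad \begin{cases}\text{Min } f(x),\\ g(x)=0,\ x\in X.\end{cases}$$

We assume that it has a solution, and call $\bar f$ its value. Let $\|\cdot\|$ be a norm of $\mathbb R^m$ and $\|\cdot\|_D$ its dual. A norm is called Euclidean if it derives from some inner product, and the standard Euclidean norm is written $|\cdot|$. The subdifferential of $\|\cdot\|$ at $y$ is

$$\partial\|y\|=\{u\ ;\ \|u\|_D\le1,\ u^Ty=\|y\|\}.$$

We work with the shifted penalty function, also known as the sharp Lagrangian,

$$(1.2)\qquad \theta_{p,r}(x)=f(x)+p^Tg(x)+r\|g(x)\|.$$

Our only hypothesis is that one of these functions is exact:

$$(1.3)\qquad \text{there exist }\bar p\in\mathbb R^m,\ \bar r\ge0\ \text{ such that }\ \theta_{\bar p,\bar r}(x)\ge\bar f\ \text{ for all }x\in X.$$

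The case $\bar r=0$ is that of a saddle point of the ordinary Lagrangian.

J.F. Bonnans [3] used (1.2), with an arbitrary norm, to make the unit stepsize admissible in successive quadratic programming. His algorithm minimizes a convex model of $\theta_{p,r}$ and, at selected iterations, moves $p$ to the multiplier of this subproblem. Whenever the linearized constraints remain violated, that multiplier lies at distance $r$ from $p$, and $r$ is multiplied by more than 3. The constant 3 comes from the analysis of the stepsize, and the choice of the norm plays no part in it.

Moving $p$ is meant to make a large $r$ unnecessary, so it is natural to ask how fast $r$ really has to grow. We put the question for the basic form of the method, in which $\theta_{p,r}$ itself is minimized and $p$ is moved at every iteration.

**Algorithm 1**

0) Choose $p_0\in\mathbb R^m$, $r_0>0$ and $\gamma\ge1$. Set $k=0$.

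1) Compute a global minimizer $x_k$ of $\theta_{p_k,r_k}$ on $X$. If $g(x_k)=0$, stop: $x_k$ solves (1.1).

2) Choose $u_k\in\partial\|g(x_k)\|$ and set
$$p_{k+1}=p_k+r_ku_k,\qquad r_{k+1}=\gamma r_k.$$

3) Increase $k$ by one and go to 1). □

We assume that the minimizers in step 1 exist. If $X=\mathbb R^n$ and the data are smooth, $u_k$ can be chosen so that $\nabla f(x_k)+\nabla g(x_k)p_{k+1}=0$, and $p_{k+1}$ is then the usual multiplier estimate. Our results hold for every choice of $x_k$ and $u_k$.

We call **critical growth factor** of the norm the smallest $\Gamma\ge1$ such that, for every $\gamma>\Gamma$, Algorithm 1 stops on every problem satisfying (1.3), from every starting point. The triangle inequality gives $\Gamma\le2$. Indeed, the algorithm stops as soon as $r_k>\bar r+\|p_k-\bar p\|_D$, while $\|p_k-p_0\|_D\le r_k/(\gamma-1)$.

The same safeguard, namely that $r$ increases by more than the distance covered by $p$, is built into the modified subgradient method of R.N. Gasimov [6] (see also R.S. Burachik et al. [4]). There the norm is Euclidean and $p$ moves along $g(x_k)$. Limit points of other sharp Lagrangian algorithms are studied by J.L. Romero, D. Fernández, G.A. Torres [15] and by E.G. Birgin et al. [2].

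For convex problems, with $p_{k+1}$ the multiplier of the subproblem, step 2 maximizes the dual function over a ball. This is the Boxstep method of R.E. Marsten, W.W. Hogan, J.W. Blankenship [13], or the ball-proximal method of K. Gruntkowska et al. [7]. K. Gruntkowska and P. Richtárik [8] showed that, for a general norm, the values still improve although the distance to the solution may increase. Hence, if the dual level sets are bounded, any $\gamma>1$ works with any norm. Without convexity this argument is lost, and we know of no earlier determination of $\Gamma$.

For $n\ge1$, let $\tau_n$ be the positive root of

$$(1.4)\qquad \tau^{-1}+\dots+\tau^{-n}=1.$$

These are the growth rates of the $n$-step Fibonacci sequences: $\tau_1=1$, $\tau_2=(1+\sqrt5)/2$, $\tau_3=1.839\ldots$ They satisfy $\tau_n^{\,n}(2-\tau_n)=1$ and increase to 2. We prove the following:

- $\Gamma=1$ if and only if $m\le2$ or the norm is Euclidean.
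- $\Gamma=\tau_{m-1}$ when $m\ge2$, both for the $L^1$ norm used by S.P. Han [10] and for the $L^\infty$ norm used by B.N. Pshenichnyi [14].
- $\Gamma\le\tau_m$ for every norm.

The lower bounds are obtained on smooth problems with linear constraints and a saddle point. With three constraints and the $L^1$ norm, for example, $r$ may be raised by 60% at every iteration without the penalty ever becoming exact. This does not affect the algorithm of [3], whose factor exceeds 3.

Two related facts should be mentioned. S.P. Karimireddy et al. [12] showed that replacing a subgradient by its sign can destroy convergence, and this is what step 2 does for the $L^1$ norm. The contrast between dimension two and higher dimensions is familiar for products of nearest-point maps (W.J. Stiles [16]). We derive it here from a theorem of S. Kakutani [11].

In paragraph 2 we bound the multipliers by products of projections and estimate these products. We also apply the bounds to the linearized subproblems of [3]. In paragraph 3 we construct the problems on which the algorithm does not stop.

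## II - SOME PROPERTIES OF A CLASS OF PROJECTIONS

Let $\mathcal P$ be the set of matrices

$$(2.1)\qquad \Pi=I-uy^T,\qquad \|y\|=\|u\|_D=u^Ty=1.$$

The vector $\Pi p$ is a nearest point to $p$, for the dual norm, in the hyperplane orthogonal to $y$. Let $M_k$ be the supremum of the operator norms, induced by $\|\cdot\|_D$, of products of at most $k$ elements of $\mathcal P$. We set $M_0=1$.

**Proposition 2.1**

Suppose that (1.3) holds and that Algorithm 1 does not stop at iterations $0$ to $k$. Then

$$(2.2)\qquad r_k\le \bar r+M_k\|p_0-\bar p\|_D+\bar r\sum_{j=0}^{k-1}M_j.\qquad\square$$

**Proof**

For $j\le k$, put $z_j=p_j-\bar p$ and $y_j=g(x_j)/\|g(x_j)\|$. Comparing $x_j$ with a solution of (1.1), then using (1.3), we get

$$f(x_j)+p_{j+1}^Tg(x_j)=\theta_{p_j,r_j}(x_j)\le\bar f\le f(x_j)+\bar p^Tg(x_j)+\bar r\|g(x_j)\|.$$

Therefore

$$(2.3)\qquad z_{j+1}=z_j+r_ju_j,\qquad y_j^Tz_{j+1}\le\bar r,\qquad \Pi_j=I-u_jy_j^T\in\mathcal P.$$

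The rest of the proof uses only (2.3). The inequality in (2.3) reads $r_j-\bar r\le-y_j^Tz_j$, so that $r_k\le\bar r+\|z_k\|_D$.

If $r_j>\bar r$, set $t_j=(r_j-\bar r)/(-y_j^Tz_j)$, which lies in $]0,1]$. Otherwise set $t_j=0$. In both cases

$$z_{j+1}=\big((1-t_j)I+t_j\Pi_j\big)z_j+\min(r_j,\bar r)\,u_j.$$

A product of $i$ matrices of the form $(1-t)I+t\Pi$ is a convex combination of products of at most $i$ elements of $\mathcal P$, so its norm is at most $M_i$. Solving the recursion gives (2.2). □

For a Euclidean norm, the classical argument for relaxation methods (S. Agmon [1]) shows that $r$ need not grow at all.

**Proposition 2.2**

Suppose that (1.3) holds, that the norm is Euclidean, and that $r_0>2\bar r$. Then Algorithm 1 stops for every $\gamma\ge1$. For $\gamma=1$, the constant 2 cannot be reduced. □

**Proof**

After a linear change of variables the norm is $|\cdot|$ and $u_j=y_j$. By (2.3),

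$$|z_j|^2=|z_{j+1}|^2-2r_jy_j^Tz_{j+1}+r_j^2\ge|z_{j+1}|^2+r_0(r_0-2\bar r).$$

This can hold for only finitely many $j$.

For the last assertion take $X=\{-1,0,1\}$, $f(x)=-\bar r|x|$, $g(x)=x$ and $r_0<2\bar r$. Starting from $p_0=-r_0/2$, the multipliers alternate between $-r_0/2$ and $r_0/2$. □

We now estimate $M_k$ in general.

**Theorem 2.1**

Define

$$\rho=\begin{cases}1&\text{if } m\le2\text{ or the norm is Euclidean,}\\ \tau_{m-1}&\text{if } m\ge3\text{ and the norm is }L^1\text{ or }L^\infty,\\ \tau_m&\text{otherwise.}\end{cases}$$

Then $M_k\le C\rho^k$ for all $k$, with $C$ depending only on the norm. If (1.3) holds and $\gamma>\rho$, Algorithm 1 stops after finitely many iterations. □

Three lemmas are needed. The first uses the antinorm of H. Busemann [5].

**Lemma 2.1**

Let $m=2$ and $N(p)=\max\{|\det(p,v)|\ ;\ \|v\|_D\le1\}$. Then $N(\Pi p)\le N(p)$ for all $\Pi\in\mathcal P$ and all $p$. □

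**Proof**

Let $\Pi=I-uy^T$ and $\|v\|_D\le1$. The vectors $\Pi p$ and $\Pi v$ lie on the line orthogonal to $y$, and $v=\Pi v+(y^Tv)u$. Hence

$$\det(\Pi p,v)=(y^Tv)\det(\Pi p,u)=(y^Tv)\det(p,u).$$

The absolute value of the right-hand side is at most $N(p)$. □

**Lemma 2.2**

Let $m\ge2$ and $\tau=\tau_{m-1}$. For the $L^1$ and $L^\infty$ norms, $M_k\le m\,\tau^{m-1+k}$. □

**Proof**

Transposition exchanges the sets $\mathcal P$ attached to a norm and to its dual. It is therefore enough to treat $\|\cdot\|=\|\cdot\|_\infty$.

Write components with superscripts, and let $e_j$ be the coordinate vectors. In (2.1), $u$ is a convex combination of the vectors $y^je_j$ for which $|y^j|=1$. By convexity we may suppose that, in each factor of the product, $u$ is one of these vectors. Such a factor changes only the component $p^j$, and replaces it by $-y^j\sum_{i\ne j}y^ip^i$.

Start from a vector with $\|p\|_1\le1$. We claim that after $k$ factors the absolute values of its components, in decreasing order, are bounded by

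$$\tau^{m+k-1},\ \tau^{m+k-2},\ \dots,\ \tau^{k}.$$

This is clear for $k=0$. When one more factor is applied, the $m-1$ unchanged components are bounded by $\tau^{m+k-1},\dots,\tau^{k+1}$. The new component is bounded by the sum of these numbers, which is $\tau^{m+k}$ by (1.4). This proves the claim, and the lemma follows. □

For an arbitrary norm we use the characteristic function of a convex cone, known for its role as a barrier (O. Güler [9]). Let $K=\{(t,z)\in\mathbb R\times\mathbb R^m\ ;\ t\ge\|z\|\}$. For $R>\|P\|_D$, define

$$\varphi(R,P)=\int_K e^{-Rt-P^Tz}\,dt\,dz=\frac1R\int_{\mathbb R^m}e^{-R\|z\|-P^Tz}\,dz.$$

With $A=\int e^{-\|z\|}dz$, the second expression gives

$$(2.4)\qquad A\,(2R)^{-m}\le R\,\varphi(R,P)\le A\,(R-\|P\|_D)^{-m}.$$

**Lemma 2.3**

Let $R>\|P\|_D$, $\|y\|\le1$, $\|u\|_D\le1$ and $s\ge0$. Put $R'=R+s$ and $P'=P+su$. Then

$$(R'+y^TP')\,\varphi(R',P')\le(R+y^TP)\,\varphi(R,P).\qquad\square$$

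**Proof**

The vector $Y=(1,y)$ belongs to the closed pointed cone $K$. Any line parallel to $Y$ that meets $K$ does so along a half-line $(t_0,z_0)+\mathbb R_+Y$. Integrating first along these lines, we obtain

$$(R+y^TP)\,\varphi(R,P)=|Y|\int e^{-Rt_0-P^Tz_0}.$$

The integral is taken over the orthogonal projection of $K$ on $Y^\perp$, and the endpoint $(t_0,z_0)\in K$ does not depend on $(R,P)$. Passing to $(R',P')$ multiplies the integrand by $e^{-s(t_0+u^Tz_0)}$, which is at most 1. □

**Proof of theorem 2.1**

For a Euclidean norm the elements of $\mathcal P$ are orthogonal projections, and for $m=1$ they vanish. The case $m=2$ follows from lemma 2.1, since $N$ is a norm. Lemma 2.2 treats the $L^1$ and $L^\infty$ norms.

Consider now any norm, with $m\ge2$. Let $\|P_0\|_D\le1$ and $P_j=(I-u_jy_j^T)P_{j-1}$ for $j=1$ to $k$, the factors being in $\mathcal P$. Changing the signs of both $u_j$ and $y_j$ if necessary, we may suppose that $s_j=-y_j^TP_{j-1}\ge0$. Then

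$$P_j=P_{j-1}+s_ju_j,\qquad y_j^TP_j=0.$$

Set $R_0=2$, $R_j=R_{j-1}+s_j$ and $\beta_j=R_j/R_{j-1}$. By induction $\|P_j\|_D\le R_j-1$, and therefore $1\le\beta_j<2$. Lemma 2.3 gives

$$R_j\,\varphi(R_j,P_j)\le(R_{j-1}-s_j)\,\varphi(R_{j-1},P_{j-1})=(2-\beta_j)\,R_{j-1}\,\varphi(R_{j-1},P_{j-1}).$$

We multiply these inequalities, then use (2.4) at $j=0$ and $j=k$. As $R_k=2\prod\beta_j$, the result is

$$(2.5)\qquad \prod_{j=1}^k\beta_j^{\,m}(2-\beta_j)\ge4^{-m}.$$

The function $\psi(t)=mt+\log(2-e^t)$ is strictly concave on $[0,\log2[$. It vanishes at $0$ and at $\log\tau_m>0$. Hence $\kappa=-\psi'(\log\tau_m)$ is positive, and $\psi(t)\le-\kappa(t-\log\tau_m)$. Taking logarithms in (2.5), we get

$$-m\log4\le\sum_{j=1}^k\psi(\log\beta_j)\le-\kappa\big(\log(R_k/2)-k\log\tau_m\big).$$

Thus $\|P_k\|_D\le R_k\le2\cdot4^{m/\kappa}\,\tau_m^{\,k}$, which is the required bound on $M_k$.

Finally, as long as the algorithm has not stopped, (2.2) gives $r_0\gamma^k\le C'(k+1)\rho^k$ with $C'$ independent of $k$. If $\gamma>\rho$, this bounds $k$. □

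The same factor is sufficient for the linearized subproblems of [3]. Let $f$ and $g$ be differentiable on $\mathbb R^n$. Take any points $x_k$ at which $\nabla g(x_k)$ has rank $m$, and any symmetric positive definite matrices $H_k$. Put

$$Q_k(d)=\nabla f(x_k)^Td+\tfrac12d^TH_kd,\qquad \ell_k(d)=g(x_k)+\nabla g(x_k)^Td.$$

Let $d_k$ minimize $Q_k$ subject to $\ell_k=0$, with multiplier $\lambda_k$. Let $\tilde d_k$ minimize $Q_k+p_k^T\ell_k+r_k\|\ell_k\|$, with multiplier $\tilde\lambda_k\in p_k+r_k\partial\|\ell_k(\tilde d_k)\|$.

**Corollary 2.1**

Suppose that $\{\lambda_k\}$ is bounded and $\gamma>\rho$. Set $p_{k+1}=\tilde\lambda_k$ at every iteration. Set $r_{k+1}=\gamma r_k$ if $\ell_k(\tilde d_k)\ne0$, and $r_{k+1}=r_k$ otherwise. Then, for $k$ large enough, $r_k$ is constant and $\tilde d_k=d_k$. □

**Proof**

Subtracting the optimality conditions of the two subproblems gives

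$$(\tilde\lambda_k-\lambda_k)^T\ell_k(\tilde d_k)=-(\tilde d_k-d_k)^TH_k(\tilde d_k-d_k)\le0.$$

Put $\bar p=0$ and $\bar r=\sup\|\lambda_k\|_D$. If $\ell_k(\tilde d_k)=0$, then $\tilde d_k=d_k$ and $p_{k+1}=\lambda_k$. Otherwise (2.3) holds, with $y_k$ the normalization of $\ell_k(\tilde d_k)$.

So (2.2) applies to each run of consecutive increases of $r$, and each run starts from a multiplier of norm at most $\max(\bar r,\|p_0\|_D)$. An increase that is preceded by $j$ others therefore requires $r_0\gamma^j\le C'(j+1)\rho^j$. This bounds $j$. □

## III - THE CRITICAL GROWTH FACTOR

We say that (1.1) is a **model problem** if $X=\mathbb R^m$, $g(x)=x$, and $f$ is a $C^\infty$ function with bounded Hessian such that $f(0)=0$ and $f(x)\ge\alpha|x|^2$ for some $\alpha>0$. The constraints are then linear and regular, and (1.3) holds with $\bar p=0$, $\bar r=0$. Every $\theta_{p,r}$ attains its minimum.

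We say that Algorithm 1 **diverges from** a set $\Omega\subset\mathbb R^m$ if the following holds whenever $r_0\ge1$ and $p_0/r_0\in\Omega$, for every choice of $x_k$ and $u_k$: the algorithm never stops, $\|p_k\|_D\to\infty$, and $\inf_k\|g(x_k)\|/r_k>0$.

**Theorem 3.1**

Let $m\ge3$.

a) If the norm is not Euclidean, there exist $\gamma_0>1$, a model problem and a nonempty open set $\Omega$ such that Algorithm 1 diverges from $\Omega$ for every $\gamma\in[1,\gamma_0]$.

b) If the norm is $L^1$ or $L^\infty$ and $1<\gamma<\tau_{m-1}$, there exist a model problem and a nonempty open set $\Omega$ such that Algorithm 1 diverges from $\Omega$. □

We use the scaled multiplier $q_k=p_k/r_k$ and the function

$$c(q,y)=q^Ty+\|y\|.$$

For a model problem,

$$(3.1)\qquad \theta_{p_k,r_k}(x)=f(x)+r_k\,c(q_k,x),\qquad q_{k+1}=(q_k+u_k)/\gamma.$$

The proof rests on two lemmas. The first one confines the minimizers to prescribed directions.

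**Lemma 3.1**

Let $b_1,\dots,b_N$ be nonzero vectors with distinct directions, and let $\delta>0$. There exist a model problem and $\delta'>0$ with the following property. Suppose that $r\ge1$ and

$$(3.2)\qquad \min_j c(q,b_j)\le-\delta\,(1+\|q\|_D).$$

Then every minimizer $x$ of $\theta_{rq,r}$ satisfies $|x|\ge\delta'r$, and is a positive multiple of a vector $y$ such that

$$(3.3)\qquad \|y-b_i\|\le\delta\ \text{ for some } i,\qquad c(q,y)\le\min_jc(q,b_j).\qquad\square$$

**Proof**

On the sphere $S=\{|v|=1\}$, choose disjoint closed caps $S_i$ centered at $b_i/|b_i|$. Take them so small that $\big\||b_i|v-b_i\big\|\le\delta$ for $v\in S_i$. Choose $\varepsilon>0$ with $\varepsilon\le\min|b_i|$ and $\varepsilon\|v\|<\delta$ on $S$.

Let $\omega$ be a $C^\infty$ function on $S$ that equals $\varepsilon$ outside the caps, lies between $\varepsilon$ and $|b_i|$ on $S_i$, and equals $|b_i|$ at the center of $S_i$. Put $f_0(0)=0$ and

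$$f_0(x)=|x|^2/\omega(x/|x|)^2\qquad\text{for }x\ne0.$$

Writing $x=t\,\omega(v)v$ with $t\ge0$ and $v\in S$, we have

$$f_0(x)+r\,c(q,x)=t^2+t\,r\,\omega(v)\,c(q,v).$$

Let $\mu$ be the minimum of $\omega(v)c(q,v)$ on $S$. Then $\mu\le\min_jc(q,b_j)\le-\delta(1+\|q\|_D)$. At any minimizer $x$, the direction $v$ attains $\mu$ and $t=-r\mu/2$. Hence $|x|\ge\delta'r$ with $\delta'=\varepsilon\delta/2$.

Outside the caps, $|\omega(v)c(q,v)|<\delta(1+\|q\|_D)$, so $v$ lies in some $S_i$. As $c(q,v)<0$, the vector $y=|b_i|v$ satisfies $c(q,y)\le\mu$. This gives (3.3).

It remains to smooth $f_0$ at the origin. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to 1 near $0$ and to 0 for $|x|\ge\delta'$. Put

$$f(x)=\chi(x)\,|x|^2/\varepsilon^2+(1-\chi(x))\,f_0(x).$$

Since $f_0$ is positively homogeneous of degree two, $f$ defines a model problem. Moreover $f\ge f_0$, with equality at the minimizers found above. The minimizers are therefore unchanged. □

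The second lemma uses Kakutani's theorem [11]: *a real normed space of dimension at least 3 is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

**Lemma 3.2**

Suppose that $m\ge3$ and the norm is not Euclidean. There exist nonzero vectors $b_1,\dots,b_N$, with distinct directions and spanning $\mathbb R^m$, such that $w=-(b_1+\dots+b_N)$ satisfies

$$(3.4)\qquad u^Tw>0\qquad\text{for all } i \text{ and all }u\in\partial\|b_i\|.\qquad\square$$

**Proof**

The parallelogram law fails for some pair of vectors. So there is a three-dimensional subspace $E$ on which the norm is not Euclidean. Let $\mathcal D$ be the set of points of $E$ at which the restricted norm is differentiable. Its complement in $E$ is a cone of measure zero. By Fubini's theorem, $\mathcal D\cap V$ is dense in $V$ for almost every plane $V\subset E$.

We claim that, for one such plane, the gradients at the points of $\mathcal D\cap V$ span the dual space $E^*$. Suppose not. For each such $V$, all these gradients vanish on some $z\in E\setminus\{0\}$. By convexity and density,

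$$\|v+sz\|\ge\|v\|\qquad\text{for all }v\in V,\ s\in\mathbb R.$$

Thus $z\notin V$, and the projection onto $V$ along $z$ has norm one. Passing to limits, every plane of $E$ is the range of a projection of norm one. This contradicts Kakutani's theorem and proves the claim.

We obtain coplanar vectors $v_1,v_2,v_3\in\mathcal D$ with linearly independent gradients. No two of these vectors are collinear, so they satisfy a linear relation whose three coefficients are nonzero. Rescaling the vectors changes the gradients only by a sign, so we may suppose that

$$v_1+v_2+v_3=0.$$

By independence, there exists $w_0\in E$ on which the three gradients take the value 1. Every $u\in\partial\|v_i\|$ restricts on $E$ to the gradient at $v_i$, hence $u^Tw_0=1$. The set

$$G=\{y\in\mathbb R^m\ ;\ u^Tw_0>0\text{ for all }u\in\partial\|y\|\}$$

therefore contains $v_1,v_2,v_3$. It is a cone that does not contain $0$. It is open, because the subdifferential is bounded and has a closed graph.

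For small $\eta>0$, the following vectors lie in $G$:

$$v_2-\eta w_0,\qquad v_3-\eta w_0,\qquad \frac{v_1-\eta w_0\pm\eta e_j}{2m}\quad(j=1\text{ to }m).$$

They span $\mathbb R^m$, and their sum is $-3\eta w_0$. Replacing any that have the same direction by their sum gives the vectors $b_i$. □

**Proof of theorem 3.1**

a) Take $b_i$ and $w$ as in lemma 3.2, and put $L(q)=\max_i(-q^Tb_i)$. If $q^Tw\ge0$, then $\sum_iq^Tb_i\le0$. This implies $L(q)\ge0$ and $|q^Tb_i|\le NL(q)$ for all $i$. Since the $b_i$ span $\mathbb R^m$, there exists $\sigma>0$ such that $L(q)\ge2\sigma\|q\|_D$ on this half-space.

Let $\Omega=\{q\ ;\ q^Tw>T\}$. For $T>0$ large enough, every $q\in\Omega$ satisfies

$$\min_ic(q,b_i)\le-2\sigma\|q\|_D+\max_i\|b_i\|\le-\sigma(1+\|q\|_D).$$

By (3.4) and compactness, there exist $\delta\in\,]0,\sigma]$ and $a>0$ such that $u^Tw\ge a$ whenever $u\in\partial\|y\|$ and $\|y-b_i\|\le\delta$ for some $i$. Take the model problem that lemma 3.1 gives for this $\delta$, and put $\gamma_0=1+a/T$.

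Let $1\le\gamma\le\gamma_0$, $q_k\in\Omega$ and $r_k\ge1$. Lemma 3.1 gives $|x_k|\ge\delta'r_k$ and $u_k^Tw\ge a$. By (3.1),

$$q_{k+1}^Tw>(T+a)/\gamma\ge T.$$

So $q_k$ remains in $\Omega$ and the algorithm never stops. Moreover $p_{k+1}^Tw\ge p_k^Tw+a$, so $\|p_k\|_D\to\infty$.

b) Since $1<\gamma<\tau_{m-1}$, the number

$$\Delta=\frac{\gamma^{-1}+\dots+\gamma^{-(m-1)}-1}{1-\gamma^{-m}}$$

is positive. Let $\mathbf 1=(1,\dots,1)$ and $0<\varepsilon<1$. We define vectors $b_j$, $h_j$ and numbers $a_l$, for $j,l=1$ to $m$.

For the $L^1$ norm,

$$b_j=\varepsilon\mathbf 1-(1+\varepsilon)e_j,\qquad h_j=\mathbf 1-2e_j,\qquad a_l=\frac1{\gamma-1}-\frac{2\gamma^{-l}}{1-\gamma^{-m}}.$$

The $a_l$ increase with $l$, and satisfy $\gamma a_1=a_m-1$ and $\gamma a_{l+1}=a_l+1$ for $l<m$.

For the $L^\infty$ norm,

$$b_j=(2-\varepsilon)e_j-(1-\varepsilon)\mathbf 1,\qquad h_j=e_j,\qquad a_l=\frac{\gamma^{-l}}{1-\gamma^{-m}}.$$

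The $a_l$ decrease with $l$, and satisfy $\gamma a_1=a_m+1$ and $\gamma a_{l+1}=a_l$ for $l<m$.

In both cases the gradient of the norm is constant and equal to $h_j$ near $b_j$. From now on the indices of components, of $b_j$ and of $h_j$ are taken modulo $m$. Let $\bar q_k$ be the vector whose component of index $k-l$ is $a_l$, for $l=1$ to $m$. The sequence $\{\bar q_k\}$ is periodic, and the relations above give

$$(3.5)\qquad \bar q_{k+1}=(\bar q_k+h_k)/\gamma.$$

For the $L^1$ norm, $c(q,b_j)$ is smallest when $j$ is the index of the largest component of $q$. For the $L^\infty$ norm, it is smallest when $j$ is the index of the smallest component. In both cases, then, $c(\bar q_k,b_j)$ has its only minimum at $j=k$.

As $\varepsilon\to0$, this minimum tends to $1-a_m$ in the first case, and to $1+a_m-(a_1+\dots+a_{m-1})$ in the second. Both numbers equal $-\Delta$. Fix $\varepsilon$ so that the minimum is negative.

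By continuity and periodicity, there exists $\delta>0$ such that, for all $k$ and all $q$ with $\|q-\bar q_k\|_D<\delta$:

- (i) $c(q,b_k)\le-\delta(1+\|q\|_D)$;
- (ii) $c(q,y)>c(q,b_k)$ if $\|y-b_i\|\le\delta$ with $i\not\equiv k$;
- (iii) $\partial\|y\|=\{h_k\}$ if $\|y-b_k\|\le\delta$.

Take the model problem that lemma 3.1 gives for this $\delta$. Suppose that $\|q_k-\bar q_k\|_D<\delta$ and $r_k\ge1$. By (i) the lemma applies, so $|x_k|\ge\delta'r_k$. By (3.3), (ii) and (iii), $u_k=h_k$. From (3.1) and (3.5),

$$q_{k+1}-\bar q_{k+1}=(q_k-\bar q_k)/\gamma.$$

We may thus take for $\Omega$ the open ball of center $\bar q_0$ and radius $\delta$. Finally, (i) implies $\|q_k\|_D>1$, so $\|p_k\|_D>r_k\to\infty$. □

For instance, with the $L^1$ norm, $m=3$ and $\gamma=3/2$, the vectors $\bar q_k$ are the cyclic permutations of $(22,14,2)/19$.

The divergence is caused by the update of $p$, and it also occurs from the customary starting value zero. Replace $f(x)$ by $f(x)+p_0^Tx$ in a model problem. Started from the multiplier $0$, Algorithm 1 produces the same points $x_k$ as before. If the multiplier were instead kept at $0$, it would stop as soon as $r_k\ge\|p_0\|_D$.

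Theorems 2.1 and 3.1, together with proposition 2.2, give the announced result.

**Theorem 3.2**

a) $\Gamma=1$ if and only if $m\le2$ or the norm is Euclidean.

b) For the $L^1$ and $L^\infty$ norms, with $m\ge2$, $\Gamma=\tau_{m-1}$.

c) For every norm, $\Gamma\le\tau_m<2$.

d) Let $m\ge3$ and $\gamma=1$. Algorithm 1 stops from every starting point, on every problem satisfying (1.3) with $\bar r=0$, if and only if the norm is Euclidean. □

Three points are not settled here. We have not treated the boundary value $\gamma=\tau_{m-1}$ for the $L^1$ and $L^\infty$ norms. We do not know whether $\tau_m$ can be replaced by $\tau_{m-1}$ in c), which would make these two norms the worst possible. Lastly, our lower bounds concern Algorithm 1: for the linearized iteration of corollary 2.1, only the sufficiency of $\gamma>\rho$ is proved.
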